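# Minimax-Optimal Best-Arm Identification in Correlated Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best-arm identification among $K$ correlated arms. The player knows *pseudo-rewards*: upper bounds on the conditional mean of one arm given the reward of another. Gupta, Joshi and Yağan showed that, conditionally on a good event, their C-LUCB algorithm draws $O(H_{\mathcal C}\log(1/\delta)+K^2\Delta^{-2}\log(K/\Delta))$ samples in expectation. Here $\Delta$ is the smallest gap and $H_{\mathcal C}$ is the sum of the inverse squared gaps of the competitive arms. They left open an unconditional bound, a lower bound and an optimal algorithm.

We give a polynomial-time algorithm whose unconditional expected sample complexity is
$$O\big(H\,[\log(1/\delta)+K+\log\log(4/\Delta)]\big).$$
The quantity $H\le H_{\mathcal C}$ is the value of a covering linear program. Up to universal constants, this bound is never worse than that of C-LUCB, and on some instances it is smaller by a factor $K$ at every confidence level. All three terms are necessary. In particular, the minimax sample complexity over instances with $H\le h$ is $\Theta(h[\log(1/\delta)+K])$. We also show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm with a polynomial remainder comes within a factor $K^{1-\kappa}$, for any fixed $\kappa>0$, of the constant given by the general asymptotic theory.

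## 1 Introduction

In best-arm identification, a player pulls arms with unknown mean rewards $\mu_1,\dots,\mu_K$. The player must name the best arm $k^*$ with error probability at most $\delta$. Without side information, an arm with gap $\Delta_k$ costs about $\Delta_k^{-2}\log(1/\delta)$ pulls.

**Best-arm identification with pseudo-rewards.** Gupta, Joshi and Yağan [1] give the player functions $s_{\ell,k}$ such that $\mathbb E[R_\ell\mid R_k]\le s_{\ell,k}(R_k)$. Pulls of arm $k$ then estimate $\phi_{\ell,k}=\mathbb E[s_{\ell,k}(R_k)]$, which is an upper bound on $\mu_\ell$. Their main theorem removes from the $\log(1/\delta)$ term every arm $\ell$ for which $\phi_{\ell,k^*}$ is below the second-best mean. The remaining arms are called competitive.

**Elimination as a covering problem.** Any arm can supply evidence against $\ell$, and weak evidence from several arms can be added. One pull of $k$ supplies about $(\mu_{k^*}-\phi_{\ell,k})_+^2$ units. We let $H$ be the smallest fractional number of pulls that supplies one unit against every suboptimal arm. The player does not know the coefficients of this program, so the informative arms must also be found.

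**Proposed C-Cover algorithm and its sample complexity.** Estimating all the coefficients to the required accuracy $H^{-1/2}$ would cost $KH\log K$ samples. Our algorithm, C-Cover, finds a good allocation with $O(KH)$ samples, although many of its estimates are then wrong. It keeps one unused batch of samples for each arm and spends batches greedily. A leave-one-out argument shows that the wrong estimates do not stall it.

**Matching lower bounds.** The term $H\log(1/\delta)$ is necessary for every matrix $(\phi_{\ell,k})$ with entries in $[1/3,2/3]$, on a suitable instance with that matrix. The terms $KH$ and $H\log\log(1/\Delta)$ are necessary in the worst case. We do not claim optimality for each individual choice of the functions $s_{\ell,k}$. Theorem 4 shows that efficient algorithms cannot achieve this with a polynomial remainder, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Organization.** Section 2 gives the model and Section 3 reviews prior work. Section 4 describes C-Cover. Sections 5 and 6 state the upper and lower bounds. Complete proofs are in the appendices.

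## 2 The Correlated Multi-Armed Bandit Model

There are $K\ge2$ arms, with a random reward vector $(R_1,\dots,R_K)\in[0,1]^K$. Each pull of arm $k$ returns an independent copy of $R_k$.

**Definition 1 (Pseudo-rewards [1, 2]).** A *table* is a family of Borel functions $s_{\ell,k}:[0,1]\to[0,1]$ with $s_{k,k}(r)=r$. A joint law is *compatible* with the table if, for all $\ell,k$,
$$\mathbb E[R_\ell\mid R_k]\le s_{\ell,k}(R_k)\quad\text{almost surely}.$$
An *instance* is a compatible law with a unique best arm $k^*$.

The player knows the table but not the instance. Taking expectations gives
$$\phi_{\ell,k}:=\mathbb E[s_{\ell,k}(R_k)]\ \ge\ \mu_\ell=\phi_{\ell,\ell}.\tag{1}$$

Write $\mu^*=\mu_{k^*}$, and $\Delta_k=\mu^*-\mu_k$ for $k\ne k^*$. Let $\Delta=\Delta_{k^*}=\min_{k\ne k^*}\Delta_k$. An algorithm is *$\delta$-correct* if, on every instance, it outputs a wrong arm with probability at most $\delta$. Its total number of pulls is $N$. We set
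$$L=\log(1/\delta),\qquad \Lambda=L+\log\log(4/\Delta).$$
All constants hidden in $O$, $\Omega$ and $\Theta$ are universal.

**Remark 1.** Our upper bounds use compatibility only through (1). They need neither a finite reward alphabet nor any regularity of the table.

## 3 Related Prior Work

### 3.1 Algorithms for the pseudo-reward model

The model was introduced for regret minimization in [2]. The best finite-confidence identification bound that we know for it is Theorem 2 of [1]. Define
$$\mathcal C=\{\ell:\phi_{\ell,k^*}\ge\mu^*-\Delta\},\qquad H_{\mathcal C}=\sum_{k\in\mathcal C}\Delta_k^{-2}.$$
That theorem bounds $\mathbb E[N\mid\mathcal E]$ for an event $\mathcal E$ of probability at least $1-\delta$. The bound includes a term $2Kt_0/(1-\delta)$, where $t_0$ is the least $t\ge2$ with $t\ge32K\Delta^{-2}\log t$. For $\delta\le1/2$, the whole bound therefore has order
$$H_{\mathcal C}L+K^2\Delta^{-2}\log(K/\Delta).\tag{2}$$

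### 3.2 General identification problems

The characteristic time of Garivier and Kaufmann [3] is defined by
$$\frac1{T^*}=\sup_w\inf_{\nu'}\sum_kw_k\,\mathrm{KL}(\nu_k,\nu'_k).$$
Here $w$ is a probability vector, $\nu_k$ is the law of $R_k$, and $\nu'$ ranges over instances with a different best arm. Degenne, Koolen and Ménard [4] attain $T^*L$ to first order in structured exponential families, using no-regret learners.

Degenne and Serré [5] recently attained the optimal first-order constant in every dominated model on a countably generated space. On finite alphabets that constant is $T^*$. This settles the limit $\delta\to0$ at a fixed pseudo-reward instance with finitely many reward values. Our question is the cost at a given $\delta$, uniformly over tables and $K$.

For general problems with unit-variance Gaussian arms, Chen et al. [6] prove an upper bound $O(T^*[L+K^3+K\log(1/d)])$, where $d$ is the distance to the alternatives. They also prove a worst-case lower bound $\Omega(T^*[L+K])$. These are the closest results in form to ours. They do not cover our model, where a pull returns $K$ arbitrarily dependent pseudo-rewards.

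### 3.3 Techniques that we build on

Covering programs arise in bandits with side observations [7, 8]. Separating exploration from verification follows Karnin [9] and Chen et al. [6]. Pooling several arms to test whether their smallest mean is below a threshold appears in [10].

Our allocation loop uses the multiplicative-weights method for fractional covering [11]. Its analysis resembles that of a reusable holdout [12], in that data are reused until they affect a decision. The lower bounds use the standard change of measure [15], and the iterated logarithm is the phenomenon found by Farrell [13].

## 4 Proposed C-Cover Algorithm

C-Cover runs in phases $j=1,2,\dots$, each with fresh samples. It has an integer parameter $m_0$, which equals $1$ except in Corollary 2. Put $\lambda=\log(20K)$ and $\eta=1/(32\lambda\sqrt K)$. In phase $j$, put
$$m=2^jm_0,\qquad L_j=\log\frac{100j^2}{\delta},\qquad \beta=\sqrt{\frac\lambda m},\qquad \rho=\sqrt{\frac{2L_j}{Km}}.$$

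### 4.1 Empirical pseudo-rewards and gain columns

Given a sample from arm $k$, the empirical pseudo-reward $\hat\phi_{\ell,k}$ is the average of $s_{\ell,k}$ over that sample. Each phase selects a candidate arm $a$ and a threshold $\theta\le1$. It then measures the evidence against the arms $\ell\ne a$ in two ways.

**Definition 2 (Pilot column).** The *pilot* of arm $k$ consists of $m$ pulls and gives estimates $\hat\phi^{(0)}_{\ell,k}$. Its column $A_k=(A_{\ell,k})_{\ell\ne a}$ is defined by
$$A_{\ell,k}=m\,t_{\ell,k}^2,\qquad t_{\ell,k}=\big(\theta-\hat\phi^{(0)}_{\ell,k}-3\beta\big)_+.$$

**Definition 3 (Batch column).** For $i\ge1$, *batch* $(k,i)$ consists of $im$ new pulls of arm $k$ and gives estimates $\hat\phi^{(i)}_{\ell,k}$. Its column $B_k^{(i)}$ is defined by
$$B^{(i)}_{\ell,k}=\min\Big\{m\big(\theta-\hat\phi^{(i)}_{\ell,k}\big)_+^2,\ 16\lambda\Big\}.$$

Pilot columns record large gains reliably. Batch columns record small gains noisily.

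### 4.2 C-Cover algorithm

Phase $j$ has the following steps.

1. **Candidate.** Run Median Elimination (Fact 2) with accuracy $m^{-1/2}$, and call its output $a$. Pull $a$ another $Km$ times. Let $\theta$ be the mean of these pulls minus $\rho/2$.

2. **Pilot allocation.** Draw the pilot of every arm. Compute a probability vector $v$ that maximizes $\min_{\ell\ne a}\sum_kv_kA_{\ell,k}$.

3. **Greedy allocation.** Set $u_\ell=0$ for $\ell\ne a$. For each $k$, set $x_k=0$ and $i_k=1$, and draw batch $(k,1)$. Repeat the following while $\sum_kx_k<K$.
   - Form the probability vector $p_\ell\propto e^{-\eta u_\ell}$. The *score* of a column is its inner product with $p$.
   - Among the $2K$ columns $A_k$ and $B_k^{(i_k)}$, choose one with the largest score. Break ties in a fixed order.
   - If $A_k$ is chosen, add $A_k/m$ to $u$ and add $1/m$ to $x_k$.
   - If $B_k^{(i_k)}$ is chosen, add $i_kB_k^{(i_k)}$ to $u$ and add $i_k$ to $x_k$. Then increase $i_k$ by one and draw the new batch $(k,i_k)$.

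4. **Elimination criteria.** Pull each arm $k$ another $n_k=\lceil m(1+x_k+Kv_k)\rceil$ times. From these pulls alone, compute $Y_{\ell,k}=n_k(\theta-\hat\phi_{\ell,k})_+^2$. Arm $\ell\ne a$ is eliminated in this phase if
$$\sum_kY_{\ell,k}\ge K+L_j\qquad\text{or}\qquad\sum_k(Y_{\ell,k}-\lambda)_+\ge1+L_j.\tag{3}$$

5. **Stopping criteria.** If every $\ell\ne a$ is eliminated, output $a$. Otherwise start the next phase with all $K$ arms.

The loop in Step 3 has at most $Km$ iterations. A phase therefore uses $O(K^2)$ arithmetic operations per sample and solves one linear program with $O(K)$ variables and constraints.

## 5 Sample Complexity Results

### 5.1 Cross-gaps and covering complexity

**Definition 4 (Covering complexity).** For $\ell\ne k^*$, the *cross-gap* of $\ell$ at arm $k$ is $\Delta_{\ell,k}=(\mu^*-\phi_{\ell,k})_+$. For $0\le\varepsilon\le\Delta$, let
$$H(\varepsilon)=\min\Big\{\sum_kz_k\ :\ z\in[0,\infty)^K,\ \sum_{k:\,\Delta_{\ell,k}\ge\varepsilon}z_k\Delta_{\ell,k}^2\ge1\ \text{ for all }\ell\ne k^*\Big\}.$$
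The *covering complexity* is $H=H(0)$.

These quantities satisfy
$$\Delta^{-2}\le H\le H(\varepsilon)\le H(\Delta)\le H_{\mathcal C}\le K\Delta^{-2}.\tag{4}$$
The first inequality holds because, by (1), all cross-gaps of a second-best arm are at most $\Delta$. For $H(\Delta)\le H_{\mathcal C}$, take $z_k=\Delta_k^{-2}$ on $\mathcal C$ and zero elsewhere. A competitive arm $\ell\neq k^*$ is covered because $\Delta_{\ell,\ell}=\Delta_\ell$. A non-competitive arm is covered because $\Delta_{\ell,k^*}>\Delta$ and $k^*\in\mathcal C$. The other inequalities are immediate.

### 5.2 Analysis of C-Cover

**Theorem 1 (Correctness).** For every table, every $m_0\ge1$ and every $\delta\in(0,1)$, C-Cover is $\delta$-correct.

*Proof sketch.* With high probability $\theta\le\mu^*$, and then $\phi_{k^*,k}\ge\theta$ for all $k$. Step 4 uses fresh samples, so a Chernoff bound protects $k^*$ whatever allocation was chosen. The proof is in Appendix D.

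**Theorem 2 (Main theorem).** For every table, every instance and every $\delta\in(0,1)$, C-Cover satisfies
$$\mathbb E[N]=O\big(H(\Lambda+K)\big).\tag{5}$$
It also satisfies, simultaneously for all $0<\varepsilon\le\Delta$,
$$\mathbb E[N]=O\big(H(\varepsilon)\Lambda+K\varepsilon^{-2}\log K\big).\tag{6}$$

*Proof sketch.* The pilot allocation gives (6) and the greedy allocation gives (5). For (5) there are two dangers.

First, the weights $p$ might concentrate where the useful batches underestimate their gains. But a batch that has never been chosen has not changed the course of the loop. We can therefore bound its weighted error in expectation, without a union bound over arms.

Second, the chosen batches might overestimate their gains. Because batch sizes grow, the total squared noise for each $\ell$ is $O(K)$, which is within the budget.

The proof is in Appendices B and C.

Taking $\varepsilon=\Delta$ and using (4) gives a bound in the parameters of [1].

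**Corollary 1.** C-Cover satisfies $\mathbb E[N]=O\big(H_{\mathcal C}L+K\Delta^{-2}\log(K\log(4/\Delta))\big)$.

### 5.3 Comparison with the C-LUCB algorithm

| Bound | Coefficient of $L$ | Remainder | Expectation |
|---|---|---|---|
| C-LUCB [1] | $H_{\mathcal C}$ | $K^2\Delta^{-2}\log(K/\Delta)$ | conditional |
| Corollary 1 | $H_{\mathcal C}$ | $K\Delta^{-2}\log(K\log(4/\Delta))$ | unconditional |
| Bound (5) | $H$ | $H(K+\log\log(4/\Delta))$ | unconditional |

**A smaller leading term.** Appendix E contains instances with $H=\Delta^{-2}$ and $H_{\mathcal C}\ge K\Delta^{-2}/4$, namely the laws $P_k$ with $\gamma=\Delta$. On them, (5) improves on (2) by a factor $\Omega(K)$ at every $\delta$.

**Dependence on $K$.** Corollary 1 reduces the remainder in (2) by a factor $\Omega(K)$ on every instance.

**No conditioning.** Theorem 2 also counts the runs on which confidence intervals fail.

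**The asymptotic constant can be retained.** Run C-Cover alongside any other algorithm, each with error probability $\delta/2$. Give C-Cover one pull after every $q$ pulls of the other, and return the first answer. If the other algorithm needs $N'$ pulls, the combination is $\delta$-correct and needs at most $\min\{(q+1)N,(1+1/q)N'\}$ pulls. Where [5] applies, this gives its optimal constant within a factor $1+1/q$, together with (5) and (6) within a factor $O(q)$.

## 6 Lower Bounds

### 6.1 All three terms are necessary

**Theorem 3.** For each $K\ge3$ there is a table such that every $\delta$-correct algorithm with $\delta\le1/20$ obeys the following.

**(a)** Let $\Psi\in[1/3,2/3]^{K\times K}$ satisfy $\psi_{\ell,k}\ge\psi_{\ell,\ell}$ for all $\ell,k$, and have a unique largest diagonal entry. There is an instance, depending only on $\Psi$, with $(\phi_{\ell,k})=\Psi$ and $\mathbb E[N]\ge HL/116$.

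**(b)** Let $0<\gamma\le\Delta\le1/8$. There is an instance with smallest gap $\Delta$, with $H\le H(\gamma)\le\gamma^{-2}$, and with
$$\mathbb E[N]=\Omega\big(K\min\{\gamma^{-2},\Delta^{-2}L\}\big).$$

**(c)** There are instances with arbitrarily small $\Delta$ on which $\mathbb E[N]\ge H\log\log(1/\Delta)/256$.

The map $y\mapsto(1+y)/3$ moves the matrix of any instance into the range in (a) and multiplies $H$ by $9$. On that range, $H$ is the best coefficient of $L$ that depends only on the means and expected pseudo-rewards, up to a constant. These are the parameters used in [1].

Part (b) shows that the remainder $KH$ cannot be replaced by the classical cost $K\Delta^{-2}$. Take $\gamma=\Delta K^{-1/4}$ and $L=\sqrt K$, with $K$ large. Then $HL\le K\Delta^{-2}$, yet $\Omega(K^{3/2}\Delta^{-2})$ samples are needed.

**Corollary 2 (Minimax sample complexity).** For $K\ge3$, $h\ge64$ and $\delta\le1/20$,
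$$\inf_{\delta\text{-correct algorithms}}\ \ \sup_{\text{tables and instances with }H\le h}\mathbb E[N]=\Theta\big(h(L+K)\big).$$
The algorithm may depend on $h$, but it must be correct on all instances.

### 6.2 The characteristic time is computationally out of reach

For a particular table, $T^*$ can be much smaller than $H$. Exploiting this is hard even for rewards in $\{0,1\}$. Call an algorithm *efficient* if its first $t$ pulls and stopping decisions take time polynomial in $t$, $L$ and the size of the table. In the next theorem, correctness and $T^*$ refer to instances with binary rewards.

**Theorem 4.** Fix $\kappa\in(0,1)$ and $d\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient $\delta$-correct algorithm satisfies
$$\mathbb E[N]\le K^{1-\kappa}T^*L+K^dL^{1-\kappa}$$
for all $\delta\le1/20$, all tables and all binary instances with $\Delta\ge1/20$.

The proof is in Appendix F.

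## 7 Concluding Remarks

A covering program determines the minimax cost of best-arm identification with pseudo-rewards. Verifying the answer costs $HL$, finding the informative arms costs $KH$, and not knowing the scale costs an iterated logarithm. Two directions remain open.

**The intermediate trade-off.** Theorem 3(b) matches the term $K\varepsilon^{-2}\log K$ in (6) only up to the factor $\log K$.

**Practical versions.** We have not optimized the constants or run experiments. A practical version should reuse samples across phases.

## Appendix A. Standard Results from Previous Works

**Fact 1 (Hoeffding).** Let $\hat\phi$ be the average of $n$ independent $[0,1]$-valued variables with mean $\phi$. For $y>0$, each of $\Pr(\hat\phi-\phi\ge y)$ and $\Pr(\phi-\hat\phi\ge y)$ is at most $e^{-2ny^2}$.

Integrating tails shows that if $Z\ge0$ and $\Pr(Z>y)\le qe^{-2y}$ for all $y>0$, then
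$$\mathbb E[Z]\le q/2,\qquad \mathbb E[e^Z]\le1+q.\tag{7}$$

**Fact 2 (Median Elimination [14, Theorem 10]).** For rewards in $[0,1]$ and accuracy $\varepsilon\le1$, Median Elimination always uses $O(K\varepsilon^{-2})$ pulls. With probability at least $0.99$ it returns an arm of mean at least $\mu^*-\varepsilon$.

**Fact 3 (Change of measure [15, Lemma 1]).** Let $P,Q$ have mutually absolutely continuous marginals $\nu_k,\nu_k'$. Run an algorithm for at most $T$ pulls. Let $N_k$ count its pulls of arm $k$, and let $F$ be an event determined by this run. Then
$$D:=\sum_k\mathbb E_P[N_k]\,\mathrm{KL}(\nu_k,\nu_k')\ge\mathrm{kl}(P(F),Q(F)),$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

We use the bounds $2(p-q)^2\le\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ and $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. They give
$$|P(F)-Q(F)|\le\sqrt{D/2},\qquad\text{and}\qquad D\ge\tfrac12\log\frac1{4Q(F)}\ \text{ if }P(F)\ge\tfrac12.\tag{8}$$
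The last lower bound is at least $L/4$ when $Q(F)\le\delta\le1/20$.

## Appendix B. Intermediate Lemmas for One Phase

**Lemma 1.** A batch $(k,i)$ can be chosen only if $i\le2\sqrt K$. At the end of Step 3, $K\le\sum_kx_k\le3K$. A phase always uses $O(Km)$ samples.

*Proof.* Just before $(k,i)$ is chosen, $i(i-1)/2\le x_k<K$. This gives $i\le2\sqrt K$, so the final sum is at most $K+2\sqrt K\le3K$.

The chosen batches of arm $k$ contain at most $mx_k$ samples. Its one unchosen batch contains $mi_k\le m(1+x_k)$ samples. Step 3 thus uses at most $7Km$ samples. Step 4 uses at most $6Km$, and Steps 1 and 2 use $O(Km)$. ∎

For $\ell\ne a$, define
$$g_{\ell,k}=(\theta-\phi_{\ell,k})_+,\qquad G_{\ell,k}=mg_{\ell,k}^2,\qquad \Gamma=\max_w\min_{\ell\ne a}\sum_kw_kG_{\ell,k},$$
where $w$ ranges over probability vectors.

Call the pilots *accurate* if $|\hat\phi^{(0)}_{\ell,k}-\phi_{\ell,k}|\le\beta$ for all $\ell,k$. By Fact 1, this fails with probability at most $2K^2e^{-2\lambda}=0.005$. Accurate pilots satisfy
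$$(g_{\ell,k}-4\beta)_+\le t_{\ell,k}\le g_{\ell,k}.\tag{9}$$

**Lemma 2 (Greedy allocation).** Condition on $a$, $\theta$ and any accurate pilots. With probability at least $0.98$, Step 3 ends with
$$\sum_kx_kG_{\ell,k}\ge K\Big(\frac\Gamma{24}-74\Big)\qquad\text{for all }\ell\ne a.$$

*Proof.* Put $\alpha=\Gamma/6-9$. We may assume $\alpha>0$, since otherwise the right side is negative. Regard all batches $(k,i)$, $i\ge1$, as drawn independently in advance.

**Noise bounds.** Define
$$Z^{(i)}_{\ell,k}=\Big(im\big(\hat\phi^{(i)}_{\ell,k}-\phi_{\ell,k}\big)^2-i\Big)_+.$$
Fact 1 gives $\Pr(Z^{(i)}_{\ell,k}>y)\le2e^{-2i}e^{-2y}$. Since $\sum_{i\ge1}e^{-2i}<1/6$, inequality (7) and the independence of the batches give, for each $\ell$,
$$\mathbb E\big[Z^{(i)}_{\ell,k}\big]\le e^{-2i},\qquad \mathbb E\Big[\exp\sum_{k,i}Z^{(i)}_{\ell,k}\Big]\le e^{K/3}.\tag{10}$$

The map $y\mapsto\min\{\sqrt m(\theta-y)_+,4\sqrt\lambda\}$ is $\sqrt m$-Lipschitz. Suppressing the indices $\ell,k$, we obtain
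$$\Big|\sqrt{B^{(i)}}-\min\{\sqrt G,4\sqrt\lambda\}\Big|\le\sqrt{1+Z^{(i)}/i}.$$
By (9), $A\le G$ and $\sqrt G\le\sqrt A+\min\{\sqrt G,4\sqrt\lambda\}$. Hence, entry by entry,
$$G\le3\big(A+B^{(i)}+1+Z^{(i)}\big),\tag{11}$$
$$iB^{(i)}\le2iG+2i+2Z^{(i)}.\tag{12}$$

**Every chosen score is large.** Call an iteration *poor* if all $2K$ scores are below $\alpha$. For each $(k,i)$, consider a modified run of Step 3 in which the column $B_k^{(i)}$ is replaced by zero. Let $p^{(k,i)}$ be the weight vector at the first poor iteration of that run, or the zero vector if there is none.

The vector $p^{(k,i)}$ is a function of the other batches, so it is independent of batch $(k,i)$. Let $w$ attain $\Gamma$, and define
$$X=\sum_kw_k\sum_{i\ge1}\sum_{\ell\ne a}p^{(k,i)}_\ell Z^{(i)}_{\ell,k}.$$
By (10), $\mathbb E[X]\le1/6$. Thus $\Pr(X>17)<0.01$.

Suppose the true run has a poor iteration. Let $p$ and $(i_k)$ be the weights and counters at the first one. Fix $k$. Each earlier iteration chose a column other than $B_k^{(i_k)}$, with score at least $\alpha>0$. Replacing $B_k^{(i_k)}$ by zero changes none of these choices, by induction on the iteration. The modified run therefore reaches the same state with no earlier poor iteration, and this iteration is poor for it too.

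Hence $p=p^{(k,i_k)}$ for every $k$. Averaging (11), with $i=i_k$, against $p$ and $w$ gives
$$\Gamma\le\sum_{\ell,k}p_\ell w_kG_{\ell,k}<3(2\alpha+1+X)=\Gamma-51+3X.$$
This forces $X>17$. So with probability at least $0.99$, no iteration is poor.

**The recorded coverage is large.** Suppose no iteration is poor. An iteration adds to $u$ a vector $z$ equal to $\sigma$ times the chosen column, where $\sigma$ is the increase in $\sum_kx_k$. For a pilot column, $z_\ell\le1$. For a batch column, Lemma 1 gives $z_\ell\le32\lambda\sqrt K$. In both cases $\eta z_\ell\le1$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the iteration multiplies $\sum_\ell e^{-\eta u_\ell}$ by at most
$$1-\tfrac\eta2\langle p,z\rangle\le e^{-\eta\sigma\alpha/2}.$$
The final value of this sum is at most $Ke^{-\eta\alpha K/2}$. Therefore, for every $\ell\ne a$,
$$u_\ell\ge\frac{\alpha K}2-32\sqrt K\log(20K)\log K\ge\frac{\alpha K}2-130K.\tag{13}$$
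The last step uses $\log20<3$ and $\max_{y\ge0}y(y+3)e^{-y/2}=18e^{-3/2}<4.02$.

**The true coverage is large.** By (10) and Markov's inequality, $\sum_{k,i}Z^{(i)}_{\ell,k}\le3K$ for every $\ell\ne a$, except with probability $Ke^{-8K/3}<0.01$. Each batch is chosen at most once. On this event, $A\le G$, (12) and Lemma 1 give
$$u_\ell\le2\sum_kx_kG_{\ell,k}+2\sum_kx_k+6K\le2\sum_kx_kG_{\ell,k}+12K.$$
Together with (13), this gives $\sum_kx_kG_{\ell,k}\ge K(\Gamma/24-73.25)$. ∎

**Lemma 3.** Given that phase $j$ is reached, the algorithm stops in it with probability at least $3/4$ if either of the following holds:

1. $Km\ge10^4H(K+L_j)$.
2. For some $0<\varepsilon\le\Delta$, both $Km\ge32H(\varepsilon)L_j$ and $m\ge64\lambda\varepsilon^{-2}$.

*Proof.* In both cases $m^{-1/2}<\Delta$, using (4) in the first. By Facts 1 and 2, with probability at least $0.97$ we have $a=k^*$, $\theta\ge\mu^*-\rho$ and accurate pilots. Assume these events. Then
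$$\Delta_{\ell,k}\le g_{\ell,k}+\rho.\tag{14}$$

**Case 1.** Let $w$ be an optimal solution of the program for $H$, divided by $H$. The hypothesis gives $\rho\le H^{-1/2}/2$. By (14) and the triangle inequality in $L^2(w)$, every $\ell\ne a$ satisfies
$$\Big(\sum_kw_kg_{\ell,k}^2\Big)^{1/2}\ge H^{-1/2}-\rho\ge\tfrac12H^{-1/2}.$$
Thus $\Gamma\ge m/(4H)$. Since $n_k\ge mx_k$, Lemma 2 gives, with probability at least $0.98$,
$$\sum_kn_kg_{\ell,k}^2\ge\frac{Km}{96H}-74K\ge30(K+L_j)\qquad\text{for all }\ell\ne a.$$

Condition on Steps 1–3. For the samples of Step 4, Fact 1 and (7) give $\mathbb E\exp\big(n_k(\hat\phi_{\ell,k}-\phi_{\ell,k})_+^2\big)\le2$. These variables are independent across $k$. Hence
$$\sum_kn_k(\hat\phi_{\ell,k}-\phi_{\ell,k})_+^2\le4K\qquad\text{for all }\ell\ne a,$$
except with probability $K2^Ke^{-4K}<0.01$. Since $g\le(\theta-\hat\phi)_++(\hat\phi-\phi)_+$, we get
$$30(K+L_j)\le2\sum_kY_{\ell,k}+8K.$$
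The first test in (3) therefore eliminates every $\ell\ne a$.

**Case 2.** Now $4\beta\le\varepsilon/2$ and $\rho\le H(\varepsilon)^{-1/2}/4$. By (9) and (14),
$$\tfrac12\Delta_{\ell,k}\mathbf 1\{\Delta_{\ell,k}\ge\varepsilon\}\le t_{\ell,k}+\rho.$$
Let $w$ be a normalized optimal solution for $H(\varepsilon)$. The triangle inequality gives $\sum_kw_kt_{\ell,k}^2\ge1/(16H(\varepsilon))$ for all $\ell\ne a$. The maximizer $v$ satisfies the same bound. Since $n_k\ge Kmv_k$,
$$\sum_kn_kt_{\ell,k}^2\ge2L_j\ge1+L_j.$$

Since $n_k\ge m$, all estimates in Step 4 are within $\beta$ of their means with probability at least $0.995$. On that event, $t_{\ell,k}>0$ implies $\theta-\hat\phi_{\ell,k}\ge t_{\ell,k}+\beta$, and so $Y_{\ell,k}\ge n_kt_{\ell,k}^2+\lambda$. The second test in (3) therefore eliminates every $\ell\ne a$.

In either case the failure probabilities sum to at most $0.06$. ∎

## Appendix C. Proof of Theorem 2

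Take
$$(D,D')=(10^4H/K,\ 10^4H)\qquad\text{or}\qquad(D,D')=(32H(\varepsilon)/K,\ 64\lambda\varepsilon^{-2}).$$
In both cases $D'\ge1$, and $D\le10^4\Delta^{-2}$ by (4). Lemma 3 applies whenever $m\ge DL_j+D'$. Let $J$ be the first phase in which this holds. It also holds in all later phases, because $L_{j+1}\le2L_j$.

Phase $J+i$ is therefore reached with probability at most $4^{-i}$. By Lemma 1,
$$\mathbb E[N]=O\Big(Km_0\Big[\sum_{j\le J}2^j+\sum_{i\ge1}2^{J+i}4^{-i}\Big]\Big)=O(Km_02^J).\tag{15}$$

Now let $m_0=1$. If $J>1$, minimality gives $2^{J-1}<DL_J+D'$. So in all cases either $2^J\le4D'$ or $2^J\le4DL_J$.

Suppose the latter. Since $L_J=O(2^{J/2}(1+L))$, we have $2^{J/2}=O(\Delta^{-2}(1+L))$. Hence $J=O(\log((2+L)/\Delta))$, which gives $L_J=O(\Lambda)$.

Thus $2^J=O(D\Lambda+D')$. Substituting the two choices of $(D,D')$ into (15) proves (5) and (6). ∎

## Appendix D. Proof of Theorem 1

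Consider phase $j$. By Fact 1, $\Pr(\theta>\mu_a)\le e^{-L_j}$. Condition on Steps 1–3, and suppose $a\ne k^*$ and $\theta\le\mu_a$. By (1), $\phi_{k^*,k}\ge\theta$ for every $k$.

The variables $Y_{k^*,k}$ are then independent across $k$ and satisfy $\Pr(Y_{k^*,k}>y)\le e^{-2y}$. For $b\ge0$, inequality (7) gives $\mathbb E\exp((Y_{k^*,k}-b)_+)\le1+e^{-2b}$. Hence
$$\Pr\Big(\sum_k(Y_{k^*,k}-b)_+\ge Ke^{-2b}+L_j\Big)\le e^{-L_j}.$$

Apply this with $b=0$ and with $b=\lambda$, noting that $Ke^{-2\lambda}\le1$. Arm $k^*$ is eliminated with conditional probability at most $2e^{-L_j}$. The total error probability is at most $3\sum_j\delta/(100j^2)<\delta$. ∎

## Appendix E. Proofs of Theorem 3 and Corollary 2

### E.1 One table that realizes every matrix

Fix distinct numbers $\chi(b)\in(0,1/4)$ for $b\in\{0,1\}^K$. For $\sigma\in\{-1,1\}$, put
$$r_k(b,\sigma)=\tfrac14+\tfrac12b_k+\sigma\chi(b).$$
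For each $k$, these values lie in $(0,1)$ and determine $(b,\sigma)$. For $\ell\ne k$, define
$$s_{\ell,k}(r_k(b,\sigma))=\tfrac14+\tfrac12b_\ell,$$
and set $s_{\ell,k}=1$ elsewhere. Call $\Psi\in[1/4,3/4]^{K\times K}$ *admissible* if $\psi_{\ell,k}\ge\psi_{\ell,\ell}$ for all $\ell,k$.

**Lemma 4.** Let $\Psi$ be admissible. Let $U_1,\dots,U_K$ be uniform on $[0,1]$, with any dependence. Let $\sigma_1,\dots,\sigma_K$ be independent fair signs, independent of $U$. Put
$$b_{\ell,k}=\mathbf 1\{U_\ell\le2\psi_{\ell,k}-\tfrac12\},\qquad R_k=r_k\big((b_{\ell,k})_\ell,\sigma_k\big).$$
This law is compatible with the table, and $\phi_{\ell,k}=\psi_{\ell,k}$ for all $\ell,k$.

*Proof.* For $\ell\ne k$, averaging over $\sigma_\ell$ and using admissibility gives
$$\mathbb E[R_\ell\mid U,\sigma_k]=\tfrac14+\tfrac12b_{\ell,\ell}\le\tfrac14+\tfrac12b_{\ell,k}=s_{\ell,k}(R_k).$$
Compatibility follows because $R_k$ is a function of $(U,\sigma_k)$. Also $\phi_{\ell,k}=\frac14+\frac12\mathbb E[b_{\ell,k}]=\psi_{\ell,k}$, including when $\ell=k$. ∎

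Below we may assume that the relevant expectations of $N$ are finite. By Markov's inequality, the algorithm then outputs the best arm within $4\mathbb E[N]$ pulls with probability at least $3/4-\delta\ge0.7$.

### E.2 Proof of Theorem 3

**(a)** Apply Lemma 4 to $\Psi$ with independent $U_\ell$. Fix $\ell\ne k^*$ and $y\in(\mu^*,3/4)$. Replace each entry $\psi_{\ell,k}$ of row $\ell$ by $\max\{\psi_{\ell,k},y\}$. The new matrix is admissible and its best arm is $\ell$.

In the marginal of arm $k$, only the independent bit $b_{\ell,k}$ changes. The relative entropy is therefore at most $4(y-\psi_{\ell,k})_+^2/(q(1-q))$, where $q=2y-1/2$. As $y\downarrow\mu^*$, this bound tends to at most $29\Delta_{\ell,k}^2$.

Apply (8) to the event that $k^*$ is output within $4\mathbb E[N]$ pulls. This gives
$$29\sum_k\mathbb E[N_k]\Delta_{\ell,k}^2\ge L/4\qquad\text{for every }\ell\ne k^*.$$
So $z_k=116\,\mathbb E[N_k]/L$ is feasible for the program defining $H$, and $\mathbb E[N]\ge HL/116$.

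**(b)** Split $\{2,\dots,K\}$ into sets $I$ and $S$, each of size at least $K/4$. Define a base matrix as follows:

- $\psi_{1,1}=1/2$, and $\psi_{i,i}=1/2-\Delta$ for $i\in I$;
- $\psi_{i,k}=1/2+\gamma$ for $i\in I$ and $k\in S$;
- every entry in a row of $S$ is $1/4$;
- all remaining entries are $3/4$.

Use Lemma 4 with $U_1=\dots=U_K$, and let $P_0$ be the resulting law. For $k\in S$, obtain $P_k$ by lowering $\psi_{i,k}$ to $1/2-\gamma$ for all $i\in I$. For $i\in I$, obtain $Q_i$ from the base matrix by raising $\psi_{i,i}$ to $1/2+\gamma$. All these matrices are admissible.

Under $P_k$, arm $1$ is best and the smallest gap is $\Delta$. Every cross-gap at arm $k$ is at least $\gamma$, so $H(\gamma)\le\gamma^{-2}$. Under $Q_i$, arm $i$ is best.

Each column contains a single random bit, possibly repeated. Hence $P_0$ and $P_k$ differ only in the marginal of arm $k$, with relative entropy
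$$\mathrm{kl}(\tfrac12+2\gamma,\tfrac12-2\gamma)\le86\gamma^2.$$
Likewise $P_0$ and $Q_i$ differ only in the marginal of arm $i$, with relative entropy at most $86\Delta^2$.

Let $T=4\max_{k\in S}\mathbb E_{P_k}[N]$, and let $F$ be the event that arm $1$ is output within $T$ pulls. Then $P_k(F)\ge0.7$ and $Q_i(F)\le\delta$. Under $P_0$, some $k\in S$ and some $i\in I$ each receive at most $4T/K$ of the first $T$ pulls in expectation.

If $344T\gamma^2/K>0.08$, then $T=\Omega(K\gamma^{-2})$. Otherwise, (8) applied to $(P_0,P_k)$ gives $P_0(F)\ge1/2$. Then (8) applied to $(P_0,Q_i)$ gives $344T\Delta^2/K\ge L/4$. This proves (b).

**(c)** For $|y|\le1/8$, let $W_y$ be the law from Lemma 4 for the following matrix. Set $\psi_{1,1}=1/2+y$ and $\psi_{2,2}=1/2$. Set the other entries of rows $1$ and $2$ to $3/4$, and all remaining entries to $1/4$.

Under $W_\Delta$, the smallest gap is $\Delta$. Also $H=\Delta^{-2}$, by (4) and because $z_2=\Delta^{-2}$ is feasible. The relative entropy per pull from $W_\Delta$ is at most $86\Delta^2$ to $W_{-\Delta}$ and at most $16\Delta^2$ to $W_0$.

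Suppose the claimed inequality fails on $W_\Delta$ for all small $\Delta>0$. Let $F_\Delta$ be the event that arm $1$ is output and
$$10^{-4}\Delta^{-2}<N\le\tfrac1{64}\Delta^{-2}\log\log(1/\Delta).$$
Arm $1$ is wrong under $W_{-\Delta}$. By (8), the $W_\Delta$-probability of outputting it within $10^{-4}\Delta^{-2}$ pulls is at most $\delta+0.07$. Hence $W_\Delta(F_\Delta)\ge0.7-0.12>1/2$.

Applying (8) to $(W_\Delta,W_0)$ now gives
$$W_0(F_\Delta)\ge\tfrac14\big(\log(1/\Delta)\big)^{-1/2}.$$
Take $\Delta=e^{-n^2}$. For large $n$ these events are disjoint and have $W_0$-probability at least $1/(4n)$. This contradicts the divergence of the harmonic series. ∎

### E.3 Proof of Corollary 2

For the upper bound, run C-Cover with $m_0=\lceil10^4h(K+L_1)/K\rceil$. If $H\le h$, then (15) holds with $J=1$. Thus $\mathbb E[N]=O(h(K+L))$.

For the lower bound, Theorem 3(b) with $\gamma=\Delta=h^{-1/2}$ gives $\Omega(Kh)$. Next apply Theorem 3(a) to the matrix whose first row is constantly $1/2$ and whose other entries are $1/2-h^{-1/2}$. This matrix has $H=h$, so we obtain $\Omega(hL)$. ∎

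## Appendix F. Proof of Theorem 4

Deciding whether a graph $\mathsf G$ of maximum degree at most $4$ is 3-colourable is NP-complete [16]. Let $\mathsf G$ have $n$ vertices. Let $\mathsf G'$ have the $3n$ vertices $(x,c)$, with $x$ a vertex of $\mathsf G$ and $c\in\{0,1,2\}$. Join $(x,c)$ to $(x,c')$ when $c\ne c'$, and to $(x',c)$ when $xx'$ is an edge of $\mathsf G$.

For $q\ge3$, a proper colouring $f$ of $\mathsf G$ with colours in $\mathbb Z_q$ gives the proper colouring $f(x)+c$ of $\mathsf G'$. So $\mathsf G'$ is always 6-colourable, and it is 3-colourable if $\mathsf G$ is. An independent set of size $n$ in $\mathsf G'$ would define a 3-colouring of $\mathsf G$.

**The instance.** Use arm $1$, a set of $M$ *rival* arms, and one arm for each vertex of $\mathsf G'$. Thus $K=M+3n+1$. Define the table by:

- $s_{v,u}(1)=0$ for adjacent vertices $u,v$;
- $s_{i,v}(0)=2/5$ for every rival $i$ and vertex $v$;
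- $s_{v,1}\equiv1/6$ for every vertex $v$;
- all other off-diagonal entries equal $1$.

Under $P$, arm $1$ has mean $1/2-1/(20n)$ and each rival has mean $2/5$. The vertex rewards are the indicator of a uniformly chosen colour class of a 6-colouring of $\mathsf G'$. Arm $1$, the individual rivals and the colour class are independent.

This law is compatible, has best arm $1$ and has $\Delta\ge1/20$. Every vertex arm is Bernoulli with mean $1/6$, so all pulls can be simulated efficiently. Let $F$ be the event that arm $1$ is output within $ML$ pulls.

**If $\mathsf G$ is 3-colourable.** For a rival $i$, define $Q_i$ as follows. Let $R_i$ be a fair bit. If $R_i=0$, all vertex rewards are zero. If $R_i=1$, they are the indicator of a uniformly chosen class of a 3-colouring of $\mathsf G'$. The other arms are independent and distributed as under $P$.

Every vertex arm still has mean $1/6$, and
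$$\mathbb E[R_i\mid R_v=0]=\frac{1/3}{5/6}=\frac25.$$
So $Q_i$ is compatible, and its best arm is $i$. Only the marginal of arm $i$ has changed, with $\mathrm{kl}(2/5,1/2)\le0.04$.

Under $P$, some rival receives at most $L$ of the first $ML$ pulls in expectation. If $P(F)\ge1/2$, then (8) would give $0.04L\ge L/4$. Hence $P(F)<1/2$.

**If $\mathsf G$ is not 3-colourable.** Under any compatible binary law, the vertices with reward $1$ form an independent set. The number $V$ of vertices with reward $0$ therefore lies in $[2n+1,3n]$.

For a rival $i$, sum the constraints $\mathbb E[(R_i-2/5)\mathbf 1\{R_v=0\}]\le0$ over $v$. This gives
$$0\ge\mathbb E[(R_i-\tfrac25)V]\ge\tfrac35(2n+1)\mu_i-\tfrac25\cdot3n(1-\mu_i).$$
Thus $\mu_i\le2n/(4n+1)\le1/2-1/(10n)$. Vertex means are at most $1/6$. So every instance in which arm $1$ is not best has $\mu_1\le1/2-1/(10n)$. Putting all the weight on arm $1$ and using Pinsker's inequality gives $T^*\le200n^2$ at $P$.

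Choose $M$ polynomial in $n$ so that $200n^2K^{1-\kappa}\le M/8$. Then choose $\delta\le1/20$ to be a power of two, with $L$ polynomial in $n$, so that $K^dL^{1-\kappa}\le ML/8$. The assumed bound gives $\mathbb E_P[N]\le ML/4$, and hence $P(F)\ge0.7$.

**Conclusion.** Simulating $ML$ pulls of an efficient algorithm takes time polynomial in $n$. A constant number of independent simulations distinguishes $P(F)<1/2$ from $P(F)\ge0.7$ with bounded error. This decides 3-colourability, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
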